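# Global and Local Minimizers of the Shallow Ritz Method for 1D Singularly Perturbed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the shallow Ritz method resolves the boundary layers of $-\varepsilon^2u''+ru=f$. Unless $f/r$ is affine, the network of least energy with $n$ neurons places on the order of $m=\max\{1,\min\{n,(\varepsilon n^5)^{1/3}\}\}$ breakpoints in a layer. Its relative $H^1$ error has exact order $m^{-1}$ and, for $\varepsilon\le 1/n$, its maximum error has exact order $m^{-3/2}$. Exact minimization is therefore not uniformly convergent in $\varepsilon$. As $n\to\infty$ with $\varepsilon n^5\to0$, the relative error tends to $0.5038\ldots$, independently of the data.

In that regime the energy has at least $\lfloor n/4\rfloor^2$ local minimizers. For all small $\varepsilon$ and all $n$, some local minimizer has error $\mathcal O(1/n)$, uniformly in $\varepsilon$.

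## 1. Introduction

In one dimension, a shallow ReLU neural network is a linear spline with free knots. The shallow Ritz method of Cai, Doktorova, Falgout, and Herrera [5, 6] minimizes the energy over both the coefficients and the knots, using a damped block Newton (dBN) iteration. For a singularly perturbed test problem with 32 breakpoints, they report in [6] a relative $H^1$ error between $0.067$ and $0.090$ as $\varepsilon^2$ ranges from $10^{-2}$ to $10^{-6}$. They suggest that the accuracy is independent of $\varepsilon$, and they also observe no oscillations. Similar behavior is reported for semi-linear problems in [7].

The purpose of this paper is to decide whether this robustness belongs to the discretization itself. Would a perfect optimizer exhibit it?

The available theory does not answer this question. The error bounds for the Ritz minimizer in [6, 7, 13] are in the energy norm, in which an entire layer has size only $\varepsilon^{1/2}$. This weakness is well known and led to the use of balanced norms [9]. Uniform convergence in balanced and maximum norms is known for Galerkin methods on prescribed layer-adapted meshes [10, 11, 14], and for networks constructed to emulate them [12]. Optimal meshes are analyzed in [1, 8], but for a fixed equation as $n\to\infty$. We know of no earlier estimate for the free-knot minimizer that is sharp in both $\varepsilon$ and $n$ in a norm that detects the layers.

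The answer is negative as soon as the reduced solution $f/r$ is curved. Theorem 5.1 gives the following orders, from above and below, for every global minimizer.

| Range of $\varepsilon$ | Breakpoints in a layer | Relative $H^1$ error | Maximum error |
|---|---|---|---|
| $n^{-2}\le\varepsilon\le n^{-1}$ | $n$ | $n^{-1}$ | $n^{-3/2}$ |
| $n^{-5}\le\varepsilon\le n^{-2}$ | $(\varepsilon n^5)^{1/3}$ | $(\varepsilon n^5)^{-1/3}$ | $(\varepsilon n^5)^{-1/2}$ |
| $\varepsilon\le n^{-5}$ | $1$ | $1$ | $1$ |

Thus optimizing the mesh destroys the uniform convergence that a fixed Shishkin mesh has. Theorem 6.3 shows that uniform convergence survives at suitable *local* minimizers, and Theorem 6.4 computes the limiting error of the global ones.

The exponents can be guessed by minimizing $\varepsilon m^{-2}+(n-2m)^{-4}$ over $m$. For $\varepsilon\ll n^{-2}$, however, the first term is of lower order, so even the leading asymptotics of the minimal energy do not determine $m$. We instead bound the value of a *single* neuron from both sides and convert these bounds into local error estimates. We also show that the slopes of every critical point satisfy a maximum principle, with no condition on the mesh.

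Section 2 describes the setting, and Section 3 derives the maximum principle. Section 4 studies the removal and addition of neurons. Global and local minimizers are treated in Sections 5 and 6. Standard approximation facts are proved in Appendix A.

## 2. Shallow Ritz Method for Singularly Perturbed Problems

Consider the problem
$$-\varepsilon^2u''+r(x)u=f(x)\ \text{ in } I=(0,1),\qquad u(0)=\alpha,\quad u(1)=\beta. \tag{2.1}$$
Assume that $r\in C(\bar I)$, that $0<r_0\le r\le r_1$, and that $g=f/r\in C^2(\bar I)$. Assume also that
$$A_0:=\alpha-g(0)\ne0,\qquad A_1:=\beta-g(1)\neq0,\qquad g\text{ is not affine}. \tag{2.2}$$
An example is $r=1$, $f=1+x^2$, $\alpha=\beta=0$. Throughout, $0<\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small. The positive constants $\varepsilon_0,c,C$ depend only on $r,f,\alpha,\beta$, and $X\asymp Y$ means $cY\le X\le CY$. Statements about the left layer hold for the right one by reflection.

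For an interval $T$, let
$$a_T(v,w)=\int_T(\varepsilon^2v'w'+rvw)\,dx,\qquad \|v\|_T^2=a_T(v,v).$$
The subscript is omitted when $T=I$. A *spline* is a continuous piecewise linear function. Its *breakpoints* are the interior points where its slope actually jumps, and they divide $\bar I$ into *elements*. Denote by $N(v,T)$ the number of breakpoints of $v$ in $T$.

Let $V_n$ be the set of networks
$$v(x)=\alpha+c_0x+\sum_{i=1}^nc_i\max\{0,x-b_i\}\quad\text{with}\quad v(1)=\beta .$$
These are the splines with at most $n$ breakpoints that satisfy the boundary conditions. The shallow Ritz method minimizes $J(v)=\frac12\|v\|^2-\int_I fv$ over $V_n$. Equivalently, it minimizes
$$E(v)=\|u-v\|^2=2\big(J(v)-J(u)\big).$$

The set $V_n$ is weakly closed in $H^1(I)$, as one sees by passing to convergent breakpoints. Hence a global minimizer exists. Let $u_n$ be any one of them, and set $E_n=E(u_n)$. A *local minimizer* minimizes $E$ among the elements of $V_n$ that are sufficiently close to it in the maximum norm. It is then also a local minimizer with respect to the network parameters.

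As in [6], accuracy is measured by
$$e(v)=\frac{|u-v|_{H^1(I)}}{|u|_{H^1(I)}},\qquad e_n=e(u_n).$$

Write $u=S+z_0+z_1$, where $z_0$ and $z_1$ solve the homogeneous equation with boundary values $(A_0,0)$ and $(0,A_1)$. With $\rho=\sqrt{r_0}$, we have
$$|S-g|\le C\varepsilon^2,\qquad |S'|+|S''|\le C,\qquad |z_0|+\varepsilon|z_0'|+\varepsilon^2|z_0''|\le Ce^{-\rho x/\varepsilon}. \tag{2.3}$$
Moreover, if $y\le1/4$ and $|z_0(y)|\ge|A_0|\varepsilon^{3/2}$, then
$$|u''|\asymp\varepsilon^{-2}|z_0(y)|\quad\text{on }[y,y+2\varepsilon]. \tag{2.4}$$
These bounds and the next lemma are proved in Appendix A.

**Lemma 2.1.**

(a) *Let $z$ solve the homogeneous equation on an interval $T$, with value $A$ at one endpoint $y$ and value $0$ at the other. For each $k\ge1$ there is a spline $s$ with the same end values and at most $k$ breakpoints such that $\|z-s\|_T^2\le C\varepsilon A^2k^{-2}$. It vanishes at distance at least $\varepsilon(1+2\rho^{-1}\ln k)$ from $y$.*

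(b) *Let $\phi\in C^2$ satisfy $|\phi''|\ge\kappa$ on an interval of length $h$. Then $\int(\phi')^2\ge c\kappa^2h^3$, and $|\phi|\ge c\kappa h^2$ on a subinterval of length $h/5$.*

Set
$$\mu_n=\varepsilon n^{-3}+n^{-5}.$$

**Proposition 2.2.** *We have $|u|^2_{H^1(I)}\asymp\varepsilon^{-1}$, $\|u-g\|^2\le C\varepsilon$, $E_0\le C$, and $E_n\le Cn\mu_n$ for $n\ge1$. Every spline $v$ satisfies*
$$e(v)\ge \frac{c}{1+N(v,(0,2\varepsilon))}. \tag{2.5}$$

*Proof.* The upper bounds on $u$, $u-g$, and $E_0$ follow from (2.3). To bound $E_n$ for $n\ge3$, use a third of the breakpoints to interpolate $S$ on a uniform mesh, and a third for each $z_i$ as in Lemma 2.1(a). For $n<3$, use $E_n\le E_0$.

Suppose the breakpoints of $v$ divide $(0,2\varepsilon)$ into $N+1$ intervals of lengths $h_i$. By (2.4) and Lemma 2.1(b),
$$|u-v|_{H^1(I)}^2\ge c\varepsilon^{-4}\sum h_i^3\ge c\varepsilon^{-1}(N+1)^{-2}.$$
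The choice $v=0$ gives the lower bound on $|u|_{H^1(I)}$, and (2.5) follows as well. ∎

In particular, $e(v)$ is equivalent to $\varepsilon^{1/2}|u-v|_{H^1(I)}$, the derivative part of the balanced norm of the error.

## 3. Optimality Conditions

This section shows that the optimality conditions form a monotone difference scheme for the slopes.

Let $v\in V_n$ have breakpoints $b_1<\dots<b_N$, and set $b_0=0$ and $b_{N+1}=1$. Let $K_j=[b_j,b_{j+1}]$ have length $h_j$. Denote by $v_j'$ the slope on $K_j$, by $c_j=v_j'-v_{j-1}'\ne0$ its jump, and by $\varphi_j$ the hat function at $b_j$. Call $v$ *critical* if $J$ is stationary with respect to each $b_j$ and each nodal value $v(b_j)$, $1\le j\le N$. Local minimizers are critical. Define the measure
$$\nu=(g(0)-\alpha)\,\delta_0+g'\,dx+(\beta-g(1))\,\delta_1 .$$

**Lemma 3.1.** *Let $v$ be critical with $N\geq1$. There are numbers $\lambda_j^\pm\ge0$, with $\lambda_0^-=\lambda_N^+=0$, and continuous weights $\omega_j\ge0$ on $K_j$ with integral one, such that*
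$$v_j'+\lambda_j^-(v_j'-v_{j-1}')+\lambda_j^+(v_j'-v_{j+1}')=\int_{K_j}\omega_j\,d\nu,\qquad j=0,\dots,N. \tag{3.1}$$

*Proof.* Let $P_j^-$ and $P_j^+$ be the integrals of $r(v-g)\varphi_j$ over $K_{j-1}$ and $K_j$. With the nodal values fixed, $\partial v/\partial b_j=-v'\varphi_j$. The two conditions at $b_j$ are therefore
$$\varepsilon^2c_j=P_j^-+P_j^+,\qquad \tfrac12\varepsilon^2\big((v_j')^2-(v_{j-1}')^2\big)=v_{j-1}'P_j^-+v_j'P_j^+. \tag{3.2}$$
Since $c_j\ne0$, they give $P_j^-=P_j^+=\varepsilon^2c_j/2$.

Set $\xi_0=0$ and $\xi_N=1$. For $0<j<N$, define $\xi_j\in K_j$ by $\int_{K_j}r(x-\xi_j)\,dx=0$. Expanding $x-\xi_j$ in hat functions on $K_j$ yields
$$\int_{K_j}r(v-g)(x-\xi_j)\,dx=\tfrac12\varepsilon^2\big[c_{j+1}(b_{j+1}-\xi_j)-c_j(\xi_j-b_j)\big],$$
where the terms belonging to the endpoints $0$ and $1$ are absent.

Let $\Omega_j$ be the primitive of $-r(x-\xi_j)$ on $K_j$ that vanishes at the breakpoints bounding $K_j$. It is positive inside $K_j$. Integration by parts turns the left-hand side into $v_j'\int\Omega_j\,dx-\int_{K_j}\Omega_j\,d\nu$. Division by $\int\Omega_j\,dx$ proves (3.1). ∎

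For $r=1$ and $0<j<N$, one finds $\lambda_j^\pm=3\varepsilon^2/h_j^2$. For $\varepsilon=0$, the identities $P_j^\pm=0$ are the classical elementwise orthogonality of free-knot least-squares fits; see [2, 4].

**Corollary 3.2.** *Let $v$ be critical, and let $M=\|g'\|_{L^\infty(I)}$.*

(a) *The derivative $v'$ has no more sign changes than $\nu$.*

(b) *There are $0\le p\le p'\le1$ such that $|v'|\le M$ on $(p,p')$. On each of $(0,p)$ and $(p',1)$, the derivative has one sign, $|v'|>M$, and $|v'|$ increases toward the boundary.*

(c) *We have $e(v)+\|u-v\|_{L^\infty(I)}\le C$.*

*Proof.* The case $N=0$ is trivial. In each maximal run of slopes of one strict sign, choose the slope of largest modulus. The left-hand side of (3.1) has that sign, so $\nu$ takes that sign somewhere in the corresponding element. This proves (a).

If $0<j<N$ and $v_j'>M$, then (3.1) forces a neighboring slope to be larger. Repeating the argument, the slopes increase in that direction until the boundary is reached. The case $v'_j<-M$ is symmetric, and (b) follows.

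For (c), note that $v$ minimizes $E$ on its own mesh. Hence $E(v)\le E_0$ and $\|v\|_{L^2(I)}\le C$. One of the three intervals in (b) has length at least $1/3$. If it is $(p,p')$, the Lipschitz bound gives $|v(p)|\le C$. If it is $(0,p)$, then $|v-\alpha|$ is concave there, so $|v(p)-\alpha|$ is at most twice its mean. The third case is symmetric. Since $|v(p)-v(p')|\le M$, in all cases
$$\|v\|_{L^\infty(I)}+\|v'\|_{L^1(I)}\le C.$$

The right-hand side of the second equation in (3.2) equals $\int r(v-g)v'\varphi_j$. Summation gives $\varepsilon^2|(v_i')^2-(v_j')^2|\le C$ for all $i,j$. Some slope has modulus at most $\|v'\|_{L^1(I)}$, so $\varepsilon|v'|\le C$ everywhere. Therefore $\varepsilon|v|^2_{H^1(I)}\le C$, which proves (c). ∎

## 4. Removing and Adding Neurons

This section determines the order of $E_n-E_{n+1}$ and derives local error estimates from it. Local perturbations of a minimizer have also been used for maximum-norm bounds in regression [15]. Freeing knots by averaging over groups of consecutive knots appears in that setting in [16].

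### 4.1. The Value of One Neuron

For $y\in H^1(T)$, define a spline $L_Ty$ with the same end values as follows. If $|T|<2\varepsilon$, it is affine. Otherwise it goes linearly to zero within distance $\varepsilon$ of each endpoint and vanishes in between. The scaled Sobolev inequality
$$\min\{\varepsilon,|T|\}\,\|y\|^2_{L^\infty(T)}\le C\|y\|_T^2, \tag{4.1}$$
together with the $H^1$-seminorm stability of linear interpolation, gives
$$\|L_Ty\|_T\le C\|y\|_T,\qquad\text{and}\qquad \|L_Ty\|_T^2\le C\varepsilon\|y\|^2_{L^\infty(T)}\ \text{ if }|T|\ge2\varepsilon. \tag{4.2}$$

Let $T$ be open, let $v$ be a spline on $I$, and let $s$ be a spline on $T$ with $k$ breakpoints. Denote by $v[T,s]$ the spline that equals $s+L_T(v-s)$ on $T$ and $v$ elsewhere. It has at most $k+2$ breakpoints in $T$ and at most $k+4$ in $\bar T$. By (4.2),
$$E(v[T,s])\le E(v)+C\big(\|u-s\|_T^2+\|u-v\|_T^2\big). \tag{4.3}$$

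**Lemma 4.1.** *If $v$ has $N\ge8$ breakpoints in an open interval, then a modification inside that interval reduces their number and increases $E$ by at most $C\big(E(v)+E_{\lfloor N/16\rfloor}\big)/N$.*

*Proof.* There are $\lfloor(N-1)/4\rfloor\ge N/8$ disjoint open subintervals that end at breakpoints of $v$ and contain exactly three. The spline $s=u_{\lfloor N/16\rfloor}$ is affine on at least $N/16$ of them. On one of these, say $T$,
$$\|u-s\|_T^2+\|u-v\|_T^2\le16\big(E(s)+E(v)\big)/N.$$
The spline $v[T,s]$ has at most two breakpoints in $T$, and (4.3) applies. ∎

**Lemma 4.2.** *Let $v\in V_n$ with $n\ge1$.*

(a) *If $\varepsilon\le1/n$, then $E$ can be lowered by $cn^{-5}$ by adding one breakpoint.*

(b) *For each $B$ there are $\Lambda,c_B,\varepsilon_B>0$ with the following property. If $\varepsilon\le\varepsilon_B$ and $\|v-g\|^2_{(0,\Lambda\varepsilon)}\le B\varepsilon$, then $E$ can be lowered by $c_B\varepsilon n^{-3}$ by adding one breakpoint in $(0,\varepsilon)$.*

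*Proof.* Let $K$ be an element of length $h$, and suppose $|g-v|\ge\delta$ on a subinterval $K'$ of length at least $ch$. Let $\Gamma_y$ be the Dirichlet Green's function of $-d^2/dx^2$ on $K$ with pole $y$, extended by zero. Since $v$ is affine on $K$,
$$W(y):=a(u-v,\Gamma_y)=\int_Kr(g-v)\Gamma_y\,dx,\qquad -W''=r(g-v).$$
By Lemma 2.1(b), $|W(y)|\ge c\delta h^2$ for some $y$ inside $K'$. Also $\|\Gamma_y\|^2\le Ch(h^2+\varepsilon^2)$. Adding the best multiple of $\Gamma_y$ to $v$ lowers $E$ by
$$\frac{W(y)^2}{\|\Gamma_y\|^2}\ge\frac{c\,\delta^2h^3}{h^2+\varepsilon^2}. \tag{4.4}$$

Next, let $Z$ be an interval such that the elements meeting it have total length at most $C|Z|$. Then some element satisfies
$$|K\cap Z|\ge c|K|\qquad\text{and}\qquad|K\cap Z|\ge c|Z|/n. \tag{4.5}$$
Indeed, for small $c$, the elements violating either inequality cover at most half of $Z$.

For (a), fix an interval $Z$ on which $|g''|\ge c$, and choose $K$ by (4.5). Then $h\ge c/n\ge c\varepsilon$. Lemma 2.1(b) allows $\delta=ch^2$ in (4.4), and the gain is at least $cn^{-5}$.

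For (b), constants may depend on $B$. The Cauchy–Schwarz inequality gives $|v-g|\ge|A_0|/2$ on $Z=[0,\theta\varepsilon]$ for some $\theta=\theta(B)<1$. If $v$ were affine on $[\theta\varepsilon,\Lambda\varepsilon]$, then
$$\|v-g\|^2_{(0,\Lambda\varepsilon)}\ge c(\Lambda-1)\varepsilon-C(\Lambda\varepsilon)^3.$$
This exceeds $B\varepsilon$ for large $\Lambda$ and small $\varepsilon$. Hence the elements meeting $Z$ lie in $[0,\Lambda\varepsilon]$, and (4.5) provides one with $c\varepsilon/n\le h\le\Lambda\varepsilon$. Apply (4.4) with $K'=K\cap Z$ and $\delta=|A_0|/2$. ∎

**Theorem 4.3.** *For all $n\ge1$, we have $E_n-E_{n+1}\asymp\mu_n$.*

*Proof.* For the upper bound, we may assume that $u_{n+1}$ has $n+1$ breakpoints and that $n\ge7$. Apply Lemma 4.1 to it and use Proposition 2.2.

If $\varepsilon\le n^{-2}$, the lower bound is Lemma 4.2(a). Otherwise Proposition 2.2 gives $\|u_n-g\|^2\le C\varepsilon$, and Lemma 4.2(b) applies. ∎

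### 4.2. Local Error Estimates

Call $v\in V_n$ *$\mu$-saturated* if
$$a(u-v,\psi)^2\le k\mu\,\|\psi\|^2 \tag{4.6}$$
for all $k\ge0$ and all splines $\psi\in H_0^1(I)$ having at most $k$ breakpoints that are not breakpoints of $v$. For $k=0$, this is Galerkin orthogonality. Since $u_n+t\psi\in V_{n+k}$ for all $t$,
$$a(u-u_n,\psi)^2\le(E_n-E_{n+k})\|\psi\|^2.$$
By Theorem 4.3, $u_n$ is therefore $C\mu_n$-saturated.

**Lemma 4.4.** *If $v$ is $\mu$-saturated, then*
$$\varepsilon\|u-v\|^2_{L^\infty(I)}\le C\mu. \tag{4.7}$$
*Moreover, if $|T|\ge2\varepsilon$ and $s$ is a spline on $T$ with at most $k$ breakpoints, then*
$$\|u-v\|_T^2\le C\big(\|u-s\|_T^2+(k+1)\mu\big). \tag{4.8}$$

*Proof.* Let $G$ be the Green's function of (2.1) with pole $y$. From $G(y)=\|G\|^2$ and (4.1), we get $G(y)\le C/\varepsilon$. Lemma 2.1(a), applied on both sides of $y$, gives splines $G_j\in H^1_0(I)$ with at most $2^{j+1}+1$ breakpoints and $\|G-G_j\|\le C\varepsilon^{-1/2}2^{-j}$. With $G_{-1}=0$, (4.6) implies
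$$|(u-v)(y)|\le\sum_{j\ge0}|a(u-v,G_j-G_{j-1})|\le C\sum_{j\ge0}(2^j\mu)^{1/2}\varepsilon^{-1/2}2^{-j}.$$
This proves (4.7).

Next, let $\psi=(s-v)-L_T(s-v)$ on $T$, and let $\psi=0$ elsewhere. On $T$,
$$u-v-\psi=(u-s)-L_T(u-s)+L_T(u-v).$$
By (4.2) and (4.7), $\|u-v-\psi\|_T\le C(\|u-s\|_T+\mu^{1/2})$. The spline $\psi$ has at most $k+4$ new breakpoints, so
$$\|\psi\|^2=a(u-v,\psi)-a_T(u-v-\psi,\psi)\le\Big(\sqrt{(k+4)\mu}+\|u-v-\psi\|_T\Big)\|\psi\|.$$
The triangle inequality now gives (4.8). ∎

**Corollary 4.5.** *For an open interval $T$ and a spline $s$ as in Lemma 4.4,*
$$N(u_n,T)\le C\big(k+1+\|u-s\|_T^2/\mu_n\big).$$

*Proof.* Suppose $l=N(u_n,T)-k-4>0$. Then $u_n[T,s]\in V_{n-l}$. Theorem 4.3, (4.3), and (4.8) give
$$c\,l\mu_n\le E_{n-l}-E_n\le C\big(\|u-s\|_T^2+(k+1)\mu_n\big).\qquad∎$$

## 5. Global Minimizers

This section determines the error of $u_n$. Let
$$m=\max\big\{1,\ \min\{n,(\varepsilon n^5)^{1/3}\}\big\}.$$
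Then $\varepsilon m^{-3}\le\mu_n$ always, and $\mu_n\le2\varepsilon m^{-3}$ when $\varepsilon n^5\ge1$.

**Theorem 5.1.** *For all $n\ge1$ and $\varepsilon\le\varepsilon_0$, every global minimizer satisfies*
$$e_n\asymp m^{-1},\qquad 1+N(u_n,(0,2\varepsilon))\asymp m,\qquad\|u-u_n\|_{L^\infty(I)}\le Cm^{-3/2}.$$
*If $\varepsilon\le1/n$, then also $\|u-u_n\|_{L^\infty(I)}\ge cm^{-3/2}$.*

*Proof.* We first bound the errors from above. If $\varepsilon n^5\le1$, use Corollary 3.2(c). Otherwise, the maximum-norm bound is (4.7). If $\varepsilon\ge n^{-2}$, then $e_n^2\le CE_n/\varepsilon\le Cn^{-2}$.

It remains to bound $e_n$ for $n^{-5}\le\varepsilon\le n^{-2}$. In this range $\varepsilon\le m^{-2}$. Let $t=\sqrt\varepsilon$. On $(0,t)$, approximate $z_0$ with $\lceil m\rceil$ breakpoints, and approximate $u-z_0$ by its affine interpolant. By (2.3) and (4.8),
$$\|u-u_n\|^2_{(0,t)}\le C(\varepsilon m^{-2}+t^5+m\mu_n)\le C\varepsilon m^{-2}. \tag{5.1}$$
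The same bound holds on $(1-t,1)$.

On $(t-\varepsilon,1-t+\varepsilon)$, (2.3) and (4.7) give $|u'|\le C$ and $|u_n-g|\le Cm^{-3/2}$. Let $p$ be as in Corollary 3.2(b), and suppose $p>t$. On $(0,p)$, the function $u_n-g$ is monotone. The function $\zeta=|u_n'|-M$ is positive and nonincreasing there, and $\zeta\le|(u_n-g)'|$. Hence
$$\int_t^p\zeta^2\le\Big(\frac1\varepsilon\int_{t-\varepsilon}^t\zeta\Big)\int_t^p\zeta\le C\varepsilon^{-1}m^{-3},$$
where $p$ is replaced by $1-t$ if it is larger. The interval $(p',1)$ is treated in the same way. Thus
$$\varepsilon|u-u_n|^2_{H^1(t,1-t)}\le C(\varepsilon+m^{-3}),$$
which, together with (5.1), gives $e_n\le C/m$.

Next, we claim that $N(u_n,(0,2\varepsilon))\le Cm$. This is trivial if $m=n$. Otherwise $\varepsilon\le n^{-2}$. The construction used for (5.1), now on $T=(0,2\varepsilon)$, gives
$$\|u-s\|_T^2\le C(\varepsilon m^{-2}+\varepsilon^5)\le Cm\mu_n.$$
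Corollary 4.5 proves the claim. Combining it with (2.5) and $e_n\le C/m$ proves both equivalences.

Finally, let $\varepsilon\le1/n$, so that $m^{-3/2}\ge\varepsilon^{3/2}$. Choose $y$ with $|z_0(y)|=|A_0|m^{-3/2}$. By (2.3), $y\le1/4$. By (2.4), $|u''|\asymp\varepsilon^{-2}m^{-3/2}$ on $T=(y,y+2\varepsilon)$. The affine interpolant $s$ of $u$ on $T$ satisfies $\|u-s\|_T^2\le C\varepsilon m^{-3}\le C\mu_n$. Corollary 4.5 gives $N(u_n,T)\le C$, so $u_n$ is affine on a subinterval of $T$ of length $c\varepsilon$. Lemma 2.1(b) completes the proof. ∎

**Remark 5.2.** Lemmas 4.1 and 4.4 use no property of the right-hand side. For every $f\in L^2(I)$ and $n\ge7$, they give
$$\|u-u_n\|^2_{L^\infty(I)}\le C(r_0,r_1)\,\frac{E_{\lfloor n/16\rfloor}}{\varepsilon n}.$$
If $g$ is affine, then $S=g$ and $E_k\le C\varepsilon k^{-2}$ for $k\ge2$. In that case $e_n\le Cn^{-1}$ and $\|u-u_n\|_{L^\infty(I)}\le Cn^{-3/2}$ for $n\ge32$. So when $A_0A_1\neq0$, *the global minimizers converge uniformly in $\varepsilon$, in either measure of error, if and only if $g$ is affine.* The test solution in [6] is piecewise constant away from its layers, up to exponentially small terms. It has no curved part to compete with the layers for neurons.

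**Remark 5.3.** In [6], the condition at $x=1$ is imposed by the penalty $\frac\gamma2(v(1)-\beta)^2$. A penalized minimizer is a global minimizer in our sense for its own boundary value $\beta'$. Up to an additive constant, $2J(v)$ equals $\int(\varepsilon^2v'^2+r(v-g)^2)\ge0$. Comparison with $u_n$ therefore gives $\gamma|\beta'-\beta|^2\le C(\varepsilon+n^{-4})$. Replacing $\beta$ by $\beta'$ changes $u$ by $\mathcal O(|\beta'-\beta|)$ in the relative $H^1$ seminorm, and our constants are locally uniform in $\beta$. Hence $e_n\asymp m^{-1}$ also holds for the penalized method when $\varepsilon\le n^{-2}$ and $\gamma$ exceeds a constant.

## 6. Local Minimizers

This section constructs local minimizers that keep many breakpoints in the layers. We reserve breakpoints for the layers by a constraint and then show that the constraint is locally inactive.

### 6.1. A Constrained Problem

In this subsection, $\varepsilon\le n^{-2}$ and $n\ge n_0$, where $n_0$ is a large constant. Set $\tau=\varepsilon\sqrt n$, and fix integers $0\le m_0,m_1\le n/4$. For a spline $v$ satisfying the boundary conditions, let $N_0$, $N_c$, and $N_1$ count its breakpoints in $(0,\tau]$, $(\tau,1-\tau)$, and $[1-\tau,1)$. Define
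$$\chi(v)=\max\{N_0,m_0\}+N_c+\max\{N_1,m_1\}.$$

The condition $\chi(v)\le j$ says that $v$ is a spline on $j$ nodes, possibly repeated, with at least $m_0$ of them in $[0,\tau]$ and at least $m_1$ in $[1-\tau,1]$. This condition is weakly closed, so $F_j=\min\{E(v):\chi(v)\le j\}$ is attained. From now on, $v$ is any minimizer for $j=n$.

**Lemma 6.1.** *On $T=(\tau,1/n)$, we have $\|v-g\|^2_{L^2(T)}\le Cn^{-5}$ and $N(v,T)\le C$.*

*Proof.* For $j\ge n$, we have $F_j\le E_{j-m_0-m_1}\le Cn^{-4}$. If a minimizer for $F_{j+1}$ has $\chi=j+1$, then one of $N_0-m_0$, $N_c$, and $N_1-m_1$ is at least $n/6$. Lemma 4.1, applied in the corresponding open interval, lowers $\chi$ at a cost of at most $Cn^{-5}$. Thus $F_j-F_{j+1}\le Cn^{-5}$. Each new breakpoint raises $\chi$ by at most one, so $v$ is $Cn^{-5}$-saturated.

By (2.3), $\|z_0\|_T^2\le C\varepsilon e^{-2\rho\sqrt n}$. Hence $\|u-g\|^2_{L^2(T)}\le Cn^{-5}$, and the affine interpolant $s$ of $u-z_0$ satisfies $\|u-s\|_T^2\le Cn^{-5}$. The first assertion follows from (4.8).

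Moreover, $E(v[T,s])\le E(v)+Cn^{-5}$ and $\chi(v[T,s])\le n-N(v,T)+4$. By Lemma 4.2(a), each freed breakpoint can be reinserted with gain $cn^{-5}$. Minimality bounds $N(v,T)$. ∎

Let $R\ge2$ be a constant, to be chosen before $n_0$. Until it is fixed, only constants written $C_R$ depend on it. By Lemma 6.1, one of the first $C$ intervals $(R^{-i-1}/n,R^{-i}/n)$, $i\ge0$, contains no breakpoint. These intervals lie in $T$ for large $n$, since $\tau\le n^{-3/2}$.

Call this interval $(D/R,D)$, and let $\ell$ be the affine function that agrees with $v$ on it. The function $d=g-\ell$ satisfies $|d''|\le C$ and $\|d\|^2_{L^2(D/2,D)}\le Cn^{-5}$. Since $D\le1/n$, it follows that
$$|d|+D|d'|\le\eta\ \text{ on }[0,D],\qquad\text{where }\ \eta:=C(n^{-5}/D)^{1/2}\le C_Rn^{-2}. \tag{6.1}$$

Set $w=v-\ell$ on $[0,D]$. Then $A:=w(0)=A_0+\mathcal O(\eta)$ is nonzero. So $w$ has breakpoints $b_1<\dots<b_k=:q\le D/R$ with $k\ge1$, and it vanishes on $[q,D]$. Write $w_j=w(b_j)$, with $b_0=0$.

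A *replacement* is a spline $\tilde w$ on $[0,D]$ with $\tilde w(0)=A$ that vanishes on $[\tau,D]$ and has all its breakpoints in $(0,\tau)$. Substituting $\ell+\tilde w$ for $v$ on $[0,D]$ changes $E$ by $\Phi(\tilde w)-\Phi(w)$, where
$$\Phi_T(y)=\|y\|_T^2-2\int_Tr\,d\,y\,dx,\qquad\Phi=\Phi_{(0,D)}.$$
By (6.1), for every interval $T\subset(0,D)$,
$$\tfrac12\|y\|_T^2-C\eta^2|T|\le\Phi_T(y)\le2\|y\|_T^2+C\eta^2|T|. \tag{6.2}$$
A replacement with at most $k$ breakpoints does not increase $\chi$. If it has fewer than $k$ and $q>\tau$, it lowers $\chi$.

For $b_j\le\tau/2$, let $w^{(j)}$ be the replacement that equals $w$ on $[0,b_j]$, goes linearly to zero on $[b_j,b_j+\varepsilon]$, and then vanishes. It has at most $j+1$ breakpoints, and
$$\Phi_{(b_j,D)}(w^{(j)})\le C\varepsilon(w_j^2+\eta^2). \tag{6.3}$$
In particular, $\Phi(w)\le\Phi(w^{(0)})\le C\varepsilon$.

**Lemma 6.2.** *For suitable $R$ and $n_0$, we have $q<\tau$.*

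*Proof.* Suppose $q\ge\tau$. With a small constant $c$, set $\Delta=cn^{-5}$ if $q>\tau$, and $\Delta=c\varepsilon n^{-3}$ if $q=\tau$. Every replacement with fewer than $k$ breakpoints satisfies
$$\Phi(\tilde w)\ge\Phi(w)+\Delta. \tag{6.4}$$
For $q>\tau$, this follows from Lemma 4.2(a) and minimality. For $q=\tau$, a violation of (6.4) would give $\|\tilde w-d\|^2_{(0,\tau)}\le C\varepsilon$ by (6.1) and (6.2). Lemma 4.2(b) would then reinsert the freed breakpoint in $(0,\varepsilon)$ and contradict minimality.

We have $\eta^2q\le Cn^{-5}/R$ and $\eta^2\tau\le C_R\varepsilon n^{-7/2}$. By choosing $R$ and then $n_0$, we can therefore make $\eta^2q/\Delta$ as small as needed. Note also that $\Delta\ge c\varepsilon n^{-3}$ in both cases.

*Step 1: $b_{k-1}\le\tau/2$.* This is trivial for $k=1$. Let $Y(x)=\|w\|^2_{(x,D)}$, and suppose $j\le k-2$ and $b_j\le\tau/2$. Apply (6.4) to $w^{(j)}$, and use (6.3) and (6.2) on $(b_j,q)$. After absorbing $\eta^2q$, we obtain
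$$Y(b_j)+\Delta\le C\varepsilon w_j^2. \tag{6.5}$$
Since $Y(b_j)\ge r_0h_jw_j^2/4$, it follows that $h_j\le C\varepsilon$. By (4.1), $\varepsilon w_j^2\le C\big(Y(b_j)-Y(b_j+\varepsilon)\big)$. As in the classical hole-filling argument, (6.5) now gives
$$Y(b_j+\varepsilon)\le(1-c)Y(b_j),\qquad Y(b_j)\ge c\varepsilon n^{-3}.$$

These conclusions also hold for all smaller indices, and (6.5) gives $Y(0)\le C\varepsilon$. Because the gaps between these breakpoints are at most $C\varepsilon$, iteration yields $Y(b_j)\le C\varepsilon e^{-cb_j/\varepsilon}$. Hence $b_{j+1}\le C\varepsilon\ln n\le\tau/2$. By induction, (6.5) holds for all $j\le k-2$, and $b_{k-1}\le\tau/2$.

*Step 2: $|w_{k-1}|\le C\eta$.* Minimality gives $\Phi(w)\le\Phi(w^{(k-1)})$. Since $w$ goes linearly to zero on $[b_{k-1},q]$,
$$h_{k-1}\big(\tfrac13r_0w_{k-1}^2-r_1\eta|w_{k-1}|\big)\le C\varepsilon(w_{k-1}^2+\eta^2).$$
By Step 1, $h_{k-1}\ge\varepsilon\sqrt n/2$, and the claim follows. As $w_0=A$, it also follows that $k\ge2$.

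*Step 3: removal of $q$.* By (6.5) and (6.1), $|w_{k-2}|\ge cn^{-3/2}\ge2|w_{k-1}|$. Therefore
$$\frac{\varepsilon^2w_{k-2}^2}{4h_{k-2}}\le Y(b_{k-2})\le C\varepsilon w_{k-2}^2.$$
Thus $h_{k-2}\ge c\varepsilon$, and so $\|\varphi_{k-1}\|^2\le Cq$. The spline $\tilde w=w-w_{k-1}\varphi_{k-1}$ is a replacement with fewer than $k$ breakpoints. By Galerkin orthogonality,
$$\Phi(\tilde w)-\Phi(w)=w_{k-1}^2\|\varphi_{k-1}\|^2\le C\eta^2q<\Delta.$$
This contradicts (6.4). ∎

From now on $R$ is fixed, so $\eta\le Cn^{-2}$ and $|\ell'|\le C$.

### 6.2. Uniform Convergence and the Limiting Error

**Theorem 6.3.**

(a) *For all $n\ge1$ and $\varepsilon\le\varepsilon_0$, there is a local minimizer $v\in V_n$ with*
$$e(v)+\|u-v\|_{L^\infty(I)}\le Cn^{-1}.$$

(b) *There are constants $n_0$ and $c_*>0$ such that the following holds when $n\ge n_0$ and $\varepsilon n^5\le c_*$. For all integers $1\le m_0,m_1\le n/4$, there is a local minimizer $v$ with exactly $n$ breakpoints, of which exactly $m_0$ lie in $(0,\tau)$ and exactly $m_1$ lie in $(1-\tau,1)$. It satisfies*
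$$e(v)\asymp m_0^{-1}+m_1^{-1}.$$
*Every global minimizer has exactly one breakpoint in each of these two intervals.*

*Proof.* Let $\varepsilon\le n^{-2}$ and $n\ge n_0$, and let $v$ be the constrained minimizer. By Lemma 4.2(a), $\chi(v)=n$. By Lemma 6.2, (6.1), (6.2), and $\Phi(w)\le C\varepsilon$, we have $\|v-g\|_{(0,\tau)}^2\le C\varepsilon$. If $N_0<m_0$, Lemma 4.2(b) would lower $E$ without raising $\chi$. Hence $N_0\ge m_0$, and likewise $N_1\ge m_1$.

So $v$ has exactly $n$ breakpoints, and by Lemma 6.2 none is at $\tau$ or $1-\tau$. An element of $V_n$ sufficiently close to $v$ has one breakpoint near each of them and no others. It therefore has $\chi=n$, which shows that $v$ is a local minimizer in $V_n$.

To estimate the error, assume $m_0,m_1\ge1$. Let $z$ solve the homogeneous equation on $(0,\tau)$ with end values $A$ and $0$, extended by zero. Lemma 2.1(a) gives a replacement $s$ with at most $m_0$ breakpoints, so $\Phi(w)\le\Phi(s)$. For $y=w$ and $y=s$, the difference $y-z$ is orthogonal to $z$ in the energy inner product. Thus $\Phi(y)=\Phi(z)+\Phi(y-z)$, and (6.2) yields
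$$\|w-z\|_{(0,\tau)}^2\le C\big(\|s-z\|_{(0,\tau)}^2+\eta^2\tau\big)\le C\varepsilon m_0^{-2}.$$

The function $\phi=u-\ell-z$ solves $-\varepsilon^2\phi''+r\phi=rd$ on $(0,\tau)$, with $\phi(0)=0$ and $|\phi(\tau)|\le Cn^{-2}$. The maximum principle and the equation give $|\phi|+\varepsilon|\phi'|\le Cn^{-2}$. Since $u-v=\phi+z-w$,
$$\|u-v\|^2_{(0,\tau)}\le C\varepsilon m_0^{-2}. \tag{6.6}$$

The slopes of $v$ at $\tau$ and $1-\tau$ are bounded. By Corollary 3.2(b), $|v'|\le C$ between these points. With (2.3), this gives
$$\varepsilon|u-v|^2_{H^1(\tau,1-\tau)}\le C\big(\varepsilon+e^{-2\rho\sqrt n}\big)\le Cn^{-2}. \tag{6.7}$$
This bound also holds when $m_0=m_1=0$. On the same interval, $v-g$ has a bounded Lipschitz constant and $L^2$ norm at most $Cn^{-2}$. Hence $|v-g|\le Cn^{-4/3}$ there, and the same bound holds for $|u-v|$. Together with (4.1), (6.6), and (6.7), we obtain
$$e(v)+\|u-v\|_{L^\infty(I)}\le C(m_0^{-1}+m_1^{-1}).$$

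The choice $m_0=m_1=\lfloor n/4\rfloor$ proves (a) in the present range. If $\varepsilon>n^{-2}$ or $n<n_0$, take $v=u_n$ and use Theorem 5.1.

For (b), allow $m_0$ and $m_1$ to be zero again. We know that $N_0=k\ge\max\{m_0,1\}$. If the inequality were strict, replacing $w$ by $w^{(0)}$ would lower $\chi$. By (6.2) and (6.3), it would raise $E$ by at most $C\varepsilon$. Lemma 4.2(a) would then gain $cn^{-5}$, a contradiction for small $c_*$.

Hence $N_0=\max\{m_0,1\}$, and likewise $N_1=\max\{m_1,1\}$. The lower bound on $e(v)$ follows from (2.5). When $m_0=m_1=0$, the constrained minimizers are exactly the global ones, which proves the last assertion. ∎

**Theorem 6.4.** *Let $n\to\infty$ and $\varepsilon n^5\to0$. Then the first breakpoint of $u_n$ satisfies $b_1/\varepsilon\to\sqrt{3/r(0)}$, and*
$$e_n\longrightarrow\left(1-\frac{2-4e^{-\sqrt3}}{\sqrt3}\right)^{1/2}=0.5038\ldots$$

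*Proof.* Take $m_0=m_1=0$. By Theorem 6.3(b), $w=A(1-x/b_1)_+$. By (6.1) and the continuity of $r$, uniformly for $0<t<\tau$,
$$\Phi\big(A(1-x/t)_+\big)=(1+o(1))\,A_0^2\Big(\frac{\varepsilon^2}{t}+\frac{r(0)t}{3}\Big).$$
Since $t=b_1$ minimizes the left-hand side, $b_1/\varepsilon\to\sqrt{3/r(0)}$.

In the variable $\xi=\sqrt{r(0)}\,x/\varepsilon$, the functions $z_0/A_0$ converge locally in $C^1$ to $e^{-\xi}$. This follows from (2.3), compactness, and the uniqueness of the decaying solution of the limit equation. Dominated convergence gives
$$\varepsilon|u-u_n|^2_{H^1(0,\tau)}\to A_0^2\sqrt{r(0)}\,Q,\qquad\varepsilon|u|^2_{H^1(0,\tau)}\to\tfrac12A_0^2\sqrt{r(0)},$$
where
$$Q=\int_0^\infty\Big(e^{-\xi}-\tfrac1{\sqrt3}\mathbf 1_{\{\xi<\sqrt3\}}\Big)^2d\xi=\frac12-\frac{1-2e^{-\sqrt3}}{\sqrt3}.$$
The right layer gives the same ratio $2Q$. By (2.3) and (6.7), the interval $(\tau,1-\tau)$ contributes nothing to either limit. Hence $e_n^2\to2Q$. ∎

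## 7. Discussion and Conclusion

The Ritz energy assigns each neuron to the place where it lowers the energy most. One more neuron gains about $n^{-5}$ in a curved smooth region and about $\varepsilon m^{-3}$ in a layer that already has $m$. As $\varepsilon$ decreases, the global minimizer therefore withdraws its breakpoints from the layers until one is left in each. To reach a fixed small relative error, it needs on the order of $\varepsilon^{-1/5}$ neurons.

The energy nevertheless has local minimizers with uniform error $\mathcal O(1/n)$, which is the best possible order in $H^1$ by (2.5). In the regime of Theorem 6.3(b), a procedure that escapes from such a minimizer to a global one lowers the energy while raising the relative error from $\mathcal O(1/n)$ to order one. Comparing energies is thus not a reliable way to select among trained networks for these problems.

These results concern the minimization problem, and they do not identify which local minimizer dBN reaches from a uniform initial mesh. That question remains open, as does the exact maximum-norm order for $\varepsilon>1/n$.

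## Appendix A. Approximation of the Layers

*Proof of (2.3) and (2.4).* The function $S-g$ has zero boundary values and solves the differential equation with right-hand side $\varepsilon^2g''$. The maximum principle gives $|S-g|\le C\varepsilon^2$ and $|z_0|\le|A_0|e^{-\rho x/\varepsilon}$. The equations bound the second derivatives. The first derivatives are then bounded by interpolation, on intervals of length $1$ for $S$ and of length $\varepsilon$ for $z_0$.

For $y\le1/4$ and $y\le x\le y+2\varepsilon$, comparison on $(y,1)$ gives
$$|z_0(y)|\ge|z_0(x)|\ge|z_0(y)|\,\frac{\sinh(\sqrt{r_1}(1-x)/\varepsilon)}{\sinh(\sqrt{r_1}(1-y)/\varepsilon)}\ge c|z_0(y)|.$$
Since $\varepsilon^2u''=r(u-g)=r\,(z_0+\mathcal O(\varepsilon^2))$ on $[0,1/2]$, (2.4) follows. ∎

*Proof of Lemma 2.1.* For (a), translate and reflect so that $T=(0,t)$ and $y=0$. Use the Bakhvalov-type nodes [3]
$$x_i=\frac{2\varepsilon}{\rho}\ln\frac{k}{k-i}\quad(0\le i<k),\qquad x_k=x_{k-1}+\varepsilon.$$
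Let $s$ interpolate $z$ at the nodes $x_i<t$ with $i<k$, and let it vanish from $\min\{x_k,t\}$ on.

The $i$th interval has length $h_i\le C\varepsilon/(k-i)$, and $|z|+\varepsilon^2|z''|\le C|A|(k-i)^2/k^2$ on it. Where $s$ interpolates $z$ at both ends, the squared error is at most
$$C(\varepsilon^2h_i^3+h_i^5)\max|z''|^2\le C\varepsilon A^2(k-i)k^{-4}.$$
These terms sum to at most $C\varepsilon A^2k^{-2}$.

If $t>x_k$, the interval $T'=(x_{k-1},t)$ remains. There $z$ has the least norm among functions with its end values, so $\|z-s\|_{T'}^2\le4\|s\|_{T'}^2\le C\varepsilon A^2k^{-4}$.

For (b), the function $\phi'$ is monotone with $|\phi''|\ge\kappa$, which gives the first bound. Next, take one point in each of the first, third, and last fifths of the interval. The second divided difference of $\phi$ at these points has modulus at least $\kappa/2$, so $|\phi|\ge c\kappa h^2$ at one of them. Since the three points were arbitrary, this inequality holds throughout one of the three fifths. ∎
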